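\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}

\title{Magic State Amplitudes and the Uniqueness of the\\ Extremal Hermitian Self-Dual Code of Length 30}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, up to monomial equivalence, the extended quadratic residue code is the only Hermitian self-dual linear $[30,15,12]$ code over $GF(4)$. The proof uses no computer search and assumes no automorphism. We expand the stabilizer state of such a code in the basis formed by the magic state $\ket T$ and its orthogonal complement, and study the amplitudes as algebraic numbers. After a change of phases, the amplitudes of weight three take just two values, proportional to the two Eisenstein primes above $7$. They define a strongly regular graph that determines the code, and we show that only one graph can occur. Together with published results for other lengths and a short positivity argument, this completes the classification of extremal Hermitian self-dual linear codes over $GF(4)$ whose length is divisible by six: there are exactly three, of lengths $6$, $18$ and $30$. It follows that non-degenerate $GF(4)$-linear quantum codes with parameters $[[6m-1,1,2m+1]]$ exist only for $m=1,3,5$, and that the one with $m=5$ is unique.
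\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}
\label{sec:intro}

Hermitian self-dual codes over $GF(4)$ form one of the four classical families of self-dual codes. MacWilliams, Odlyzko, Sloane and Ward \cite{MOSW} showed that such a code of length $n$ has minimum distance at most $2\lfloor n/6\rfloor+2$, and a code meeting this bound is called \emph{extremal}. The lengths $n=6m$, at which the bound jumps, play the role that multiples of $24$ play for binary codes. At these lengths the supports of the minimum-weight words of an extremal code with $m\geq3$ form a $5$-design \cite{AM,MOSW}. Three examples were known by 1978: the hexacode, an $[18,9,8]$ code $S_{18}$, and the extended quadratic residue code $Q_{30}$, with parameters $[30,15,12]$. No longer extremal code has been found, and one would like to know whether this list of three is complete.

For short codes the question has been settled by classification. All Hermitian self-dual codes are known up to length $20$, and the extremal ones at length $22$ \cite{MOSW,CPS,HLMT,HM}. In particular the hexacode and $S_{18}$ are unique \cite{MOSW,Huffman}. Lam and Pless \cite{LP} excluded length $24$ by computer, and the $[24,12,8]$ codes have recently been enumerated \cite{BK}. At length $30$, however, the mass formula gives more than $10^{21}$ inequivalent self-dual codes. The extremal ones have been determined under extra hypotheses, such as a double circulant structure (see \cite{AH}), but to our knowledge the uniqueness of $Q_{30}$ has remained open. The corresponding result for the binary $[48,24,12]$ code required a large computer search \cite{HLTP}.

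Kalra and Prakash \cite{KP} brought a new tool to this subject from magic state distillation \cite{BKi}. A Hermitian self-dual code defines a stabilizer state. Building on work of Rall \cite{Rall}, they observed that the weight enumerator of the code, evaluated at an imaginary argument, gives the probability of projecting noisy copies of the magic state $\ket T$ onto that state. Since probabilities are non-negative, they could exclude all extremal codes of length divisible by $12$. A constraint on the weight enumerator cannot prove uniqueness, because all extremal codes of a given length have the same enumerator.

In this paper we pass from probabilities to \emph{amplitudes}. The amplitudes of the stabilizer state in the magic basis determine the code. Their absolute values at low weight are fixed by extremality, and after rescaling they are Eisenstein integers. At length $30$ these integers are so small that almost nothing is left to choose: every amplitude of weight three has norm $7$. Unique factorization attaches a sign to each triple of coordinates, and the signs define a strongly regular graph on $29$ vertices from which the code can be recovered. A further identity, valid on the support of each minimum-weight word, forces the neighbourhood of every vertex to be a flat triangulated surface with $14$ vertices. This leaves one graph. We conclude that \emph{$Q_{30}$ is the only extremal Hermitian self-dual code of length $30$} (Theorem~\ref{thm:unique}).

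The lengths $42$, $54$, $66$, $78$ and $90$, which were left open in \cite{KP}, are much easier. They are excluded by the non-negativity constraint of that paper, applied to the next term in the error rate. Hence \emph{the hexacode, $S_{18}$ and $Q_{30}$ are the only extremal Hermitian self-dual codes of length divisible by six} (Theorem~\ref{thm:classification}). All codes in this paper are linear over $GF(4)$, and we make no claim about additive codes.

In Section~\ref{sec:review} we recall what we need about extremal weight enumerators and write the stabilizer state in the magic basis. In Section~\ref{sec:amplitudes} we dispose of the other lengths and determine the form of the weight-three amplitudes at length $30$. Section~\ref{sec:graph} constructs the graph and finds its local structure, and Section~\ref{sec:unique} proves that it is unique. Section~\ref{sec:discussion} discusses what remains open.

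\section{Extremal codes and $M_3$-states}
\label{sec:review}

Let $\omega=e^{2\pi i/3}$ and $\theta=\omega-\bar\omega=i\sqrt3$. The ring $\Z[\omega]$ is a principal ideal domain whose units are the sixth roots of unity. Its only primes above $2$ and $3$ are $2$ and $\theta$. We identify $GF(4)$ with $\Z[\omega]/2$. When an element of $GF(4)$ appears in a complex expression, it stands for its representative in $\{0,1,\omega,\bar\omega\}$. Self-duality always refers to the Hermitian form $\sum_i\bar u_iv_i$. Two codes are \emph{equivalent} if they differ by permuting the coordinates and multiplying them by non-zero scalars.

\subsection{Review of extremal weight enumerators}

The weight enumerator $A(x,y)=\sum_{u\in\C}x^{n-\wt(u)}y^{\wt(u)}$ of a self-dual code $\C$ of length $n=6m$ has the form
\begin{equation}
A(x,y)=\sum_{j=0}^m c_j\,(x^2+3y^2)^{3m-3j}\bigl(y^2(x^2-y^2)^2\bigr)^j .
\label{eq:gleason}
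\end{equation}
If $\C$ is extremal, then $c_0=1$ and, for $j\geq1$,
\begin{equation}
c_j=\frac{3m}{j}\sum_{r=0}^{j-1}(-3)^{r+1}\binom{3m-3j+r}{r}\binom{3j-r-2}{j-r-1}.
\label{eq:cj}
\end{equation}
Both formulas are from \cite{MOSW}; see also \cite[Section~5]{KP}. We also use the following published results.
\begin{enumerate}
\item The hexacode, $S_{18}$ and $Q_{30}$ are extremal self-dual codes, and the automorphism group of $Q_{30}$ is transitive on coordinates \cite{MOSW}.
\item The extremal codes of lengths $6$ and $18$ are unique \cite{MOSW,Huffman,HLMT}.
\item There is no extremal code of length $6m$ with $m$ even \cite{KP}.
\item There is no extremal code of length $6m$ with $m\geq17$, because the extremal enumerator has a negative coefficient \cite{Zhang,RS}.
\end{enumerate}

\subsection{The $M_3$-state in the magic basis}

A self-dual code defines a stabilizer state \cite{CRSS}, called an $M_3$-state in \cite{KP}. The magic state $\ket T$ and its orthogonal complement $\ket{T^\perp}$ are the eigenvectors of $X+Y+Z$. To avoid square roots of $2$, we use the orthogonal basis
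\begin{equation}
e_0=\ket T,\qquad e_1=\tfrac1{\sqrt2}\ket{T^\perp}.
\end{equation}
In this basis define $R_0=I$ and, for $z\in\{1,\omega,\bar\omega\}$,
\begin{equation}
R_z=\frac1\theta\begin{pmatrix}1&-\bar z\\-2z&-1\end{pmatrix}=D_zR_1D_z^{-1},
\qquad D_z=\begin{pmatrix}1&0\\0&z\end{pmatrix}.
\label{eq:R}
\end{equation}
For a suitable phase of $\ket{T^\perp}$, the operators $R_1,R_\omega,R_{\bar\omega}$ are $-iX,-iY,-iZ$. They are unitary and traceless, have determinant $1$, and satisfy $R_z^2=-I$ and $R_zR_{\omega z}=-R_{\omega z}R_z=R_{\bar\omega z}$. For a word $u$ put $R_u=R_{u_1}\otimes\cdots\otimes R_{u_n}$. When $\wt(u)$ is even, this is the Pauli operator of $u$ with the sign prescribed by Rall \cite{Rall}.

We label the product basis vectors $e_s$ by the set $s$ of coordinates that carry $e_1$, and we write $u_s=\prod_{i\in s}u_i$. The next lemma collects the basic facts in these coordinates. The restriction on $|s|$ goes back to the analysis of the $5$-qubit code in \cite{BKi}.

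\begin{lemma}
\label{lem:state}
Let $\C$ be self-dual of length $n=6m$. Then $\Pi=2^{-n}\sum_{u\in\C}R_u$ is the orthogonal projector onto a unit vector $\psi=\sum_s\psi(s)e_s$, which is fixed by $R_u$ for every $u\in\C$. Moreover:
\begin{enumerate}
\item The matrix entries $\Pi_{s,s'}=2^{-|s'|}\psi(s)\overline{\psi(s')}$ lie in $\Z[\omega,\frac16]$.
\item Multiplying coordinate $i$ of $\C$ by $z\neq0$ multiplies $\psi(s)$ by $z$ when $i\in s$, and leaves it unchanged otherwise.
\item $\psi(s)=0$ unless $|s|$ is divisible by $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The multiplication rules say that $R_zR_{z'}=(-1)^{\operatorname{Tr}(\bar\omega\bar zz')}R_{z+z'}$, where the sum and the trace to $GF(2)$ are taken in $GF(4)$. So $u\mapsto R_u$ is a unitary representation of the additive group of $\C$. The projector $\Pi$ onto its fixed space has trace $1$. Statements 1 and 2 now follow from \eqref{eq:R} and $\|e_s\|^2=2^{-|s|}$.

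Since $\omega\C=\C$, the operator $D_\omega^{\otimes n}$ commutes with $\Pi$. Hence $|s|$ has a fixed residue $r$ modulo $3$ on the support of $\psi$. All weights in $\C$ are even, so
\[
\Pi_{s,s}=2^{-n}\sum_{u\in\C}\theta^{-\wt(u)}(-1)^{|s\cap\operatorname{supp}u|}
\]
is unchanged when $s$ is replaced by its complement. Thus $r\equiv n-r$, and $r\equiv0\pmod 3$.
\end{proof}

The number $p(s)=\Pi_{s,s}$ is the probability of the outcome $s$ when $\psi$ is measured in the magic basis. Taking the trace of $\Pi$ against $\operatorname{diag}(a,b)^{\otimes n}$ and using \eqref{eq:gleason}, we get
\begin{equation}
\begin{split}
\sum_sp(s)\,a^{n-|s|}b^{|s|}&=2^{-n}A\Bigl(a+b,\frac{a-b}\theta\Bigr)\\
&=\sum_{j=0}^m\frac{c_j}{(-108)^j}\,(ab)^{3m-3j}(a^3-b^3)^{2j}.
\end{split}
\label{eq:success}
\end{equation}
At $(a,b)=(1-\epsilon,\epsilon)$ this is the success probability studied in \cite{KP}.

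\section{Quantum constraints on amplitudes}
\label{sec:amplitudes}

\subsection{The possible lengths}

For odd $m$, the first two terms of \eqref{eq:success} give
\begin{equation}
p(\emptyset)=\frac{-c_m}{108^m},\qquad
\sum_{|s|=3}p(s)=\frac{108\,c_{m-1}+2m\,c_m}{108^m}.
\label{eq:lowest}
\end{equation}
Table~\ref{tab:c} lists the relevant values of \eqref{eq:cj}.

\begin{table}[ht]
\centering
\begin{tabular}{rrr}
\toprule
$m$ & $c_{m-1}$ & $c_m$\\
\midrule
5 & $1485$ & $-3249$\\
7 & $10080$ & $-122040$\\
9 & $-17253$ & $-4863483$\\
11 & $-3426192$ & $-199480752$\\
13 & $-157370148$ & $-8333102124$\\
15 & $-6708790440$ & $-352609111008$\\
\bottomrule
\end{tabular}
\caption{The last two coefficients in \eqref{eq:gleason} for an extremal code of length $6m$.}
\label{tab:c}
\end{table}

\begin{lemma}
\label{lem:lengths}
If an extremal self-dual code of length $6m$ exists, then $m\in\{1,3,5\}$.
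\end{lemma}

\begin{proof}
By \cite{KP} and \cite{Zhang}, $m$ is odd and at most $15$. For $m=7$ we have $108c_6+14c_7=-619920$. For $m=9,11,13,15$ both $c_{m-1}$ and $c_m$ are negative. In each of these cases \eqref{eq:lowest} gives a negative probability.
\end{proof}

\subsection{Identities at length 30}

From now until the proof of Theorem~\ref{thm:unique}, $\C$ is a self-dual $[30,15,12]$ code and $\C_{12}$ is its set of words of weight $12$. The letter $t$ always denotes a set of three coordinates, and we abbreviate $\{i,j,k\}$ to $ijk$. The following identities are counterparts, for amplitudes, of the Assmus--Mattson theorem \cite{AM} and of Bachoc's harmonic weight enumerators \cite{Bachoc}. We prove them directly.

\begin{lemma}
\label{lem:identities}
For every triple $t$ and all distinct coordinates $i,j,l$,
\begin{gather}
|\psi(\emptyset)|^2=\frac{3249}{108^5},\qquad |\psi(t)|^2=\frac{252}{108^5},\label{eq:moduli}\\
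\sum_{k\neq i,j,l}\psi(ijk)\,\overline{\psi(ljk)}=0,\label{eq:orth}\\
\sum_{u\in\C_{12}}u_t=-2^9\,3^{15}\,\psi(t)\,\overline{\psi(\emptyset)},\qquad
\sum_{u\in\C_{12}}u_i\bar u_j=0.\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
Since $\C$ has minimum distance $12$, we have $\tr(\Pi O)=2^{-30}\tr O$ whenever $O$ is a sum of operators that each act on at most $11$ qubits. Let $h(w)=\prod_{k=2}^{9}(w-3k)$, and let $H$ be the diagonal operator with entries $h(|s|)$. It is a sum of operators acting on at most $8$ qubits, so the trace formula applies to $H$ times any three-qubit operator. On the support of $\psi$, the value $h(|s|)$ is non-zero only for $|s|=0,3,30$.

Multiplying $H$ by the projector onto the sets that contain $t$ shows that $h(3)p(t)+h(30)p(\{1,\dots,30\})$ does not depend on $t$. By \eqref{eq:lowest}, the $4060$ equal numbers $p(t)$ add up to $127890/108^5$. Since $|\psi(t)|^2=8p(t)$, we obtain \eqref{eq:moduli}.

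Next multiply $H$ by the operator that sends $e_s$ to $e_{(s\setminus i)\cup l}$ if $s\cap\{i,j,l\}=\{i,j\}$, and to zero otherwise. The product is traceless, and only sets of size $3$ contribute to its trace against $\Pi$. This gives \eqref{eq:orth}.

For \eqref{eq:moments}, the definition of $\Pi$ gives
\[
\sum_{s\cap t=\emptyset}\Pi_{s\cup t,s}\,a^{27-|s|}b^{|s|}
=-2^{-27}\sum_{u\in\C,\ u_t\neq0}\frac{u_t}{\theta^{\wt(u)}}\,(a+b)^{30-\wt(u)}(a-b)^{\wt(u)-3}.
\]
The left side is a polynomial in $a^3$ and $b^3$, of degree $27$ in $a,b$. The right side is divisible by $(a-b)^9$. Both sides therefore equal $\Pi_{t,\emptyset}(a^3-b^3)^9$. Dividing by $(a-b)^9$ and setting $a=b=1$ gives $3^9\Pi_{t,\emptyset}=-2^{-9}3^{-6}\sum_{u\in\C_{12}}u_t$, which is the first formula.

In the same way, $\sum_{s\not\ni i,j}\Pi_{s\cup i,s\cup j}\,a^{28-|s|}b^{|s|}$ is divisible by $(a-b)^{10}$, and the quotient at $a=b=1$ is a non-zero multiple of $\sum_{u\in\C_{12}}u_i\bar u_j$. This form is $a^2b^2$ times a polynomial in $a^3$ and $b^3$, so it is divisible by $(a^3-b^3)^{10}$. Its degree is $28$, so it vanishes.
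\end{proof}

Each individual word of minimum weight imposes a further linear condition.

\begin{lemma}
\label{lem:balance}
Let $u\in\C_{12}$ have support $U$. Then the sum
\begin{equation}
\sum_{t:\ i\in t\subseteq U}\bar u_t\,\psi(t)
\label{eq:balance}
\end{equation}
has the same value for all $i\in U$.
\end{lemma}

\begin{proof}
Put $\phi(s)=\bar u_s\psi(s)$ for $s\subseteq U$. By \eqref{eq:R} and $R_u\psi=\psi$, the vector $\phi$ is fixed by $R_1^{\otimes12}$. Take distinct $i,l\in U$, and put $\phi'(s)=\phi(s\cup i)-\phi(s\cup l)$ for $s\subseteq U\setminus\{i,l\}$. Since $\det R_1=1$, the vector $\phi'$ is fixed by $R_1^{\otimes10}$. So $F(a,b)=\sum_s\phi'(s)a^{10-|s|}b^{|s|}$ satisfies
\[
F(a,b)=F\Bigl(\frac{a-2b}\theta,-\frac{a+b}\theta\Bigr).
\]
Only $|s|=2,5,8$ contribute, so $F$ is $a^2b^2$ times a sextic form that is a polynomial in $a^3$ and $b^3$. By the functional equation, $F$ is also divisible by $(a-2b)^2(a+b)^2$. The sextic is then divisible by $(a^3-8b^3)^2(a^3+b^3)^2$, and must be zero. The coefficient of $a^8b^2$ in $F$ is the difference of the sums \eqref{eq:balance} for $i$ and $l$.
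\end{proof}

\subsection{The amplitudes of weight three}

In $\Z[\omega]$ we have $7=\pi\bar\pi$, where
\[
\pi=1+3\omega=\frac{-1+3\theta}2 .
\]
Note that $\pi\equiv\bar\pi\equiv1\pmod3$ and $\pi\equiv\bar\omega\pmod2$.

\begin{theorem}
\label{thm:signs}
After multiplying the coordinates of $\C$ by suitable non-zero scalars, there are a constant $\lambda\neq0$ and signs $\chi(t)=\pm1$ such that
\begin{equation}
\psi(t)=\lambda\beta_t,\qquad \beta_t=\frac{-1+3\theta\chi(t)}2\in\{\pi,\bar\pi\},
\label{eq:beta}
\end{equation}
for every triple $t$.
\end{theorem}

\begin{proof}
\emph{Step 1: factorization.} The ratios $\psi(t)/\psi(\emptyset)$ lie in $\Q(\omega)$, and $\mathcal R=\Z[\omega,\frac16]$ is a principal ideal domain. So we can write $\psi(t)=\lambda\beta_t$, where the $\beta_t\in\mathcal R$ generate the unit ideal. By Lemma~\ref{lem:state}, $|\lambda|^2\beta_t\bar\beta_{t'}\in\mathcal R$ for all $t,t'$, and hence $|\lambda|^2\in\Z[\frac16]$. By \eqref{eq:moduli}, the $\beta_t$ have a common norm, which divides $7$ in $\Z[\frac16]$. This norm determines their valuations at $2$ and $\theta$. After rescaling $\lambda$, the $\beta_t$ therefore lie in $\Z[\omega]$ and have common norm $1$ or $7$. In the first case we rescale once more by $\pi$. Thus each $\beta_t$ is a unit times $\pi$ or $\bar\pi$.

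Put $\beta_s=\psi(s)/\lambda\in\Q(\omega)$ for all sets $s$. By \eqref{eq:moduli}, $|\beta_\emptyset|^2=361/4$, so $\beta_\emptyset$ is a unit in the localization of $\Z[\omega]$ at $\theta$. The congruences below are taken in that ring. The sixth roots of unity represent all its units modulo $3$, so we may assume $\beta_\emptyset\equiv1\pmod3$.

\emph{Step 2: congruences.} Let $L\subset\Z[\omega]^2$ be the lattice spanned by $(1,1)$ and $(0,\theta)$. It consists of the pairs whose entries are congruent modulo $\theta$. It is preserved by every $D_z$, and also by $R_1$, which sends $(1,1)$ to $(0,\theta)$ and $(0,\theta)$ to $-(1,1)$. Hence $2^{30}\Pi$ preserves $L^{\otimes30}$.

Apply this operator to $(1,1)^{\otimes2}\otimes(\theta,0)^{\otimes28}\in L^{\otimes30}$. Since $\psi$ vanishes on sets of size $1$ and $2$, the image is $2^{30}3^{14}\overline{\psi(\emptyset)}\,\psi$. By \eqref{eq:moduli}, its entry at $s$ is $2^{20}\cdot361\cdot3\,\beta_s/\beta_\emptyset$. Every $\phi\in L^{\otimes30}$ satisfies $\sum_{s\subseteq E}(-1)^{|s|}\phi(s)\equiv0\pmod{\theta^{|E|}}$ for all sets $E$, as one sees on product vectors. The cases $|E|=3$ and $|E|=4$ give
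\[
\beta_t\equiv1\pmod\theta,\qquad \sum_{t\subset E}\beta_t\equiv1\pmod3\quad(|E|=4).
\]
The first congruence shows that $\beta_t=\omega^{k(t)}\pi$ or $\omega^{k(t)}\bar\pi$ for some $k(t)\in\Z/3$. Since $\omega^k\equiv1+k(\omega-1)\pmod3$, the second becomes
\begin{equation}
\sum_{t\subset E}k(t)=0\quad\text{in }\Z/3,\qquad |E|=4.
\label{eq:cocycle}
\end{equation}

\emph{Step 3: removing the phases.} Fix $i\neq j$, and put $d(pq)=k(ipq)-k(jpq)$ for pairs disjoint from $\{i,j\}$. Applying \eqref{eq:cocycle} to $\{i,p,q,r\}$ and $\{j,p,q,r\}$ shows that $d$ sums to zero around every triangle $pqr$. Adding the relations for $pqr$ and $pqr'$ and subtracting those for $prr'$ and $qrr'$ gives $d(pq)=d(rr')$. So $d$ agrees on disjoint pairs, and is therefore a constant $d_{ij}$.

These constants satisfy $d_{ij}+d_{jl}=d_{il}$, so $d_{ij}=k_i-k_j$ for some $k_1,\dots,k_{30}\in\Z/3$. Then $k(t)-\sum_{i\in t}k_i$ is unchanged when one point of $t$ is replaced, so it is constant. By \eqref{eq:cocycle} the constant is zero. Multiplying each coordinate $i$ by $\omega^{-k_i}$ now gives \eqref{eq:beta}, by Lemma~\ref{lem:state}.
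\end{proof}

We assume from now on that $\C$ is normalized as in Theorem~\ref{thm:signs}.

\section{From amplitudes to a strongly regular graph}
\label{sec:graph}

\subsection{Recovering the code from the signs}

We write $J$ for an all-ones matrix and $\one$ for an all-ones vector. Fix a coordinate and call it $\infty$. Let $S$ be the symmetric $30\times30$ matrix with zero diagonal and
\[
S_{\infty i}=1,\qquad S_{ij}=\chi(\infty ij)\qquad(i,j\neq\infty).
\]
Let $\Gamma$ be the graph on the other $29$ coordinates in which $i$ and $j$ are adjacent when $S_{ij}=1$, and let $G$ be its adjacency matrix. For any two coordinates $i\neq j$, define $v^{ij}\in GF(4)^{30}$ by
\begin{equation}
v^{ij}_i=v^{ij}_j=0,\qquad v^{ij}_k=\omega^{-\chi(ijk)}\quad(k\neq i,j).
\end{equation}

\begin{lemma}
\label{lem:graph}
The following statements hold.
\begin{enumerate}
\item $S^2=29I$. The graph $\Gamma$ is $14$-regular, and $G^2+G=7I+7J$.
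\item All the words $v^{ij}$ lie in $\C$, and $\C$ is spanned by $\one$ and the words $v^{\infty i}$. In particular, $\Gamma$ determines $\C$.
\item $\chi(ijk)=S_{ij}S_{jk}S_{ki}$ for every triple.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The real part of $\beta_t\bar\beta_{t'}$ is $(1+27\chi(t)\chi(t'))/4$. The sum \eqref{eq:orth} has $27$ terms, so it gives $\sum_k\chi(ijk)\chi(ljk)=-1$. With $j=\infty$, this says that the $29\times29$ submatrix $S_0=2G+I-J$ of $S$ satisfies $S_0^2=29I-J$. Then $\|S_0\one\|^2=0$, and the three assertions follow.

(2) By \eqref{eq:moments}, $\sum_{u\in\C_{12}}u_t=\kappa\beta_t$ for a constant $\kappa\in\Q(\omega)$. Equation \eqref{eq:moduli} gives $|\kappa|=171$, so $\kappa$ reduces modulo $2$ to a non-zero element of $GF(4)$. Consider the codeword $\sum_{u\in\C_{12}}u_iu_j\,u$, computed over $GF(4)$. At $k\neq i,j$ its entry is the reduction of $\kappa\beta_{ijk}$, which is $\kappa\omega^{-\chi(ijk)}$. At $i$ and $j$ it vanishes, by the second formula in \eqref{eq:moments} and $u_i^2=\bar u_i$. Hence $v^{ij}\in\C$.

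Omitting the coordinate $\infty$, the words $v^{\infty i}$ are the rows of the matrix $V=\omega(I+J)+G$ over $GF(4)$. Part 1 gives
\begin{equation}
V^2=V,\qquad VJ=0,\qquad V+\bar V=I+J.
\label{eq:V}
\end{equation}
As $I+J$ has rank $28$, the rank of $V$ is at least $14$. So its rows span the $14$-dimensional subcode of words vanishing at $\infty$, and this subcode is orthogonal to $\one$. The same holds for any other choice of $\infty$. Two such subcodes are distinct, because $\C^\perp=\C$ has no word of weight $2$, and so they span $\C$. Therefore $\one\in\C^\perp=\C$, which proves part 2.

(3) This holds by definition for triples containing $\infty$. For $i,j\neq\infty$, the codeword $v^{\infty i}+v^{\infty j}+\omega^{-S_{ij}}\one$ vanishes at $i$ and $j$, and equals $\omega^{-S_{ij}S_{jk}S_{ki}}$ at every other coordinate $k$. Its difference $y$ from $v^{ij}$ is a codeword with entries in $\{0,1\}$ that vanishes at $\infty$. So $yV=y$, and conjugation gives $y\bar V=y$. Now \eqref{eq:V} yields $y(I+J)=0$ and $yJ=0$. Thus $y=0$.
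\end{proof}

In standard terminology, $S$ is a conference matrix, $\chi$ is a regular two-graph \cite{Seidel}, and $\Gamma$ is strongly regular with parameters $(29,14,6,7)$. Computer searches have shown that there are $41$ such graphs (see \cite{BvM}). We will not use that classification.

\subsection{Cliques and independent sets}

Call a set of coordinates \emph{uniform} if $\chi$ is constant on its triples. By Lemma~\ref{lem:graph}, the uniform sets that contain $\infty$ are obtained by adding $\infty$ to a clique or an independent set of $\Gamma$.

\begin{lemma}
\label{lem:uniform}
Every uniform set of size $4$ lies in exactly two uniform sets of size $5$. There is no uniform set of size $6$.
\end{lemma}

\begin{proof}
Let $E$ be uniform, with sign $\varepsilon$. Conjugating $S$ by a diagonal matrix of signs preserves $S^2=29I$ and the formula for $\chi$. In this way we can arrange that $S_{ij}=\varepsilon$ for all distinct $i,j\in E$. For $k\notin E$ put $\sigma_k=\sum_{i\in E}S_{ik}$. Then $E\cup k$ is uniform exactly when $|\sigma_k|=|E|$, and $S^2=29I$ gives
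\begin{equation}
\sum_{k\notin E}\sigma_k^2=29|E|-|E|(|E|-1)^2.
\label{eq:sigma}
\end{equation}

First let $|E|=4$, and number its points $1,2,3,4$. Let $e(E)$ be the number of uniform $5$-sets containing $E$, and let $O=\{k\notin E:|\sigma_k|=2\}$. By \eqref{eq:sigma}, $|O|=20-4e(E)$. The codeword $u=v^{12}+v^{34}$ equals $\omega^{-\varepsilon}$ on $E$, equals $1$ on $O$, and vanishes elsewhere. Hence
\[
\wt(u)=24-4e(E),\qquad \wt(u+\one)=10+4e(E).
\]
Both weights are at least $12$, so $1\leq e(E)\leq3$.

Suppose that $e(E)=3$. Then $|O|=8$, and Lemma~\ref{lem:balance} applies to $u$. Let $B_r$ be the sum of $\bar u_t\beta_t$ over the triples $t\subseteq E\cup O$ with $|t\cap E|=r$. Add the twelve equal sums \eqref{eq:balance}, with coefficient $2$ for $i\in E$ and $-1$ for $i\in O$. The result is zero, and a triple with $|t\cap E|=r$ is counted $3(r-1)$ times. So
\begin{equation}
B_0=B_2+2B_3.
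\label{eq:B}
\end{equation}
Every $\beta_t$ has real part $-\frac12$. We have $\bar u_t=1$ for the $56$ triples in $B_0$ and the $4$ triples in $B_3$, so $\operatorname{Re}B_0=-28$ and $\operatorname{Re}B_3=-2$. For each $k\in O$,
\[
\sum_{\{i,j\}\subset E}\chi(ijk)=\varepsilon\,\frac{\sigma_k^2-4}2=0.
\]
The $48$ numbers $\beta_t$ that occur in $B_2$ therefore add up to $-24$. Thus $B_2=-24\omega^{2\varepsilon}$, which has real part $12$. Equation \eqref{eq:B} would give $-28=8$. We conclude that $1\leq e(E)\leq2$ for every uniform $4$-set.

Now let $K$ be a uniform $5$-set, and let $n_r$ be the number of points outside $K$ with $|\sigma_k|=r$, where $\sigma_k$ is defined using $K$. We have $n_1+n_3+n_5=25$, and \eqref{eq:sigma} gives $n_1+9n_3+25n_5=65$. Hence $n_3+3n_5=5$. A point with $|\sigma_k|=3$ extends exactly one $4$-subset of $K$ to a uniform set, a point with $|\sigma_k|=5$ extends all five, and a point with $|\sigma_k|=1$ extends none. So
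\[
5+2n_5=n_3+5n_5=\sum_{E\subset K,\ |E|=4}\bigl(e(E)-1\bigr)\leq5.
\]
It follows that $n_5=0$, and that $e(E)=2$ for each $4$-subset of $K$. Since every uniform $4$-set lies in some such $K$, the lemma is proved.
\end{proof}

Call a graph \emph{locally hexagonal} if the neighbours of each vertex induce a cycle of length $6$. Fix a vertex $0$ of $\Gamma$. Let $\Delta$ be the graph induced on its $14$ neighbours, and let $\Delta'$ be the complement of the graph induced on its $14$ non-neighbours.

\begin{corollary}
\label{cor:hexagonal}
Both $\Delta$ and $\Delta'$ are locally hexagonal.
\end{corollary}

\begin{proof}
Two adjacent vertices of $\Gamma$ have six common neighbours. By Lemma~\ref{lem:uniform}, every triangle of $\Gamma$ lies in exactly two $4$-cliques, and there is no $5$-clique. So the six common neighbours induce a $2$-regular graph without triangles, which is a hexagon. The same argument applies to the complement of $\Gamma$, which has the same parameters.
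\end{proof}

\section{Classifying the codes}
\label{sec:unique}

\subsection{Locally hexagonal graphs on 14 vertices}

Let $P$ be the cyclic shift matrix on $\Z/7$, and put $Z_r=P^r+P^{-r}$. Then $Z_r=Z_{-r}$, $Z_rZ_s=Z_{r+s}+Z_{r-s}$ and $J=I+Z_1+Z_2+Z_3$. The next lemma is a small case of the known description of $6$-regular triangulations (see \cite{Thomassen}). We include a proof.

\begin{lemma}
\label{lem:surfaces}
With a suitable labelling, a locally hexagonal graph on $14$ vertices has one of the adjacency matrices
\[
A_+=\begin{pmatrix}Z_1+Z_3&Z_3\\Z_3&Z_1+Z_3\end{pmatrix},\qquad
A_-=\begin{pmatrix}Z_3&Z_1+Z_3\\Z_1+Z_3&Z_3\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
The graph is connected, since otherwise it would consist of two complete graphs on $7$ vertices. Filling in each triangle with an equilateral face gives a closed flat surface. This surface is the quotient of the triangular tiling of the plane by a group of symmetries acting freely, and it is a torus or a Klein bottle. Every closed walk of length at most $3$ in the graph is contractible on the surface. So each non-identity element of the group moves every vertex of the tiling by graph distance at least $4$.

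For a torus, the vertices form an abelian group of order $14$, namely $\Z/14$. It is generated by three edge vectors $a,b,c$ with $a+b+c=0$. Two of them, say $a$ and $b$, are odd. Neither is $7$, because $2a,2b\neq0$. Multiplying by a unit, we may assume $a=1$. The distance condition also excludes $b=\pm a$, $c=2a$ and $c=2b$, that is, $b=1,13,11,9$. The remaining triples $(1,3,10)$ and $(1,5,8)$ are related by multiplication by $3$. Writing $\Z/14=\Z/7\times\Z/2$ gives $A_-$.

For a Klein bottle, the group is generated by a glide reflection and a translation perpendicular to its axis. Draw the tiling in horizontal rows, so that this axis is horizontal or vertical. Measure horizontal lengths in edges and vertical lengths in rows. If the glide has length $g$ and the translation has length $h$, then the quotient has $gh=14$ vertices, and $h\geq4$.

Suppose the axis is vertical. Some vertex lies within $\frac14$ of it, and the glide moves that vertex by graph distance $g$. So $g\geq4$ and $gh\geq16$, which is impossible. The axis is therefore horizontal. Then $h$ is even, and $2g$ is an integer that is at least $4$. This forces $h=4$ and $g=\frac72$, so the axis runs midway between two rows. The quotient has two rows, each labelled by its horizontal coordinate read in $\Z/7$, where $\frac12=-3$. A vertex is adjacent to those differing from it by $\pm1$ or $\pm\frac12$ in its own row, and by $\pm\frac12$ in the other row. This gives $A_+$.
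\end{proof}

The matrix $A_\pm$ acts as $Z_1+2Z_3$ on vectors $(v,v)$, and as $\pm Z_1$ on vectors $(v,-v)$. On the four eigenspaces of $Z_1$, which have dimensions $1,2,2,2$, the eigenvalues are
\begin{equation}
\begin{array}{c|cccc}
Z_1&2&1.24\ldots&-0.44\ldots&-1.80\ldots\\ \hline
Z_1+2Z_3&6&-2.35\ldots&2.04\ldots&-2.69\ldots
\end{array}
\label{eq:spectrum}
\end{equation}

\subsection{Uniqueness at length 30}

\begin{theorem}
\label{thm:unique}
Every Hermitian self-dual linear $[30,15,12]$ code over $GF(4)$ is equivalent to $Q_{30}$.
\end{theorem}

\begin{proof}
The code $Q_{30}$ has these parameters. By Theorem~\ref{thm:signs} and Lemma~\ref{lem:graph}, it therefore suffices to show that $\Gamma$ is unique up to isomorphism.

Let $A$ and $A'$ be the adjacency matrices of $\Delta$ and $\Delta'$. By Corollary~\ref{cor:hexagonal} and Lemma~\ref{lem:surfaces}, each is $A_+$ or $A_-$. Let $N$ be the $14\times14$ zero-one matrix of the edges of $\Gamma$ between the vertices of $\Delta$ and those of $\Delta'$. Its row sums are $7$. Two blocks of the equation $G^2+G=7I+7J$ read
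\begin{equation}
NN^T=7I+6J-A-A^2,\qquad AN=NA'.
\label{eq:N}
\end{equation}

\emph{Step 1: both surfaces are Klein bottles.} Let $w=(\one,-\one)$. If $A=A_-$, then $Aw=-2w$. By \eqref{eq:N}, $N^Tw$ is an integer eigenvector of $A'$ with eigenvalue $-2$ and squared length $70$. By \eqref{eq:spectrum}, this forces $A'=A_-$ and $N^Tw=\mu w$ for an integer $\mu$. But then $\mu^2=5$. So $A=A_+$. Now $N^Tw$ has squared length $14$ and is an eigenvector of $A'$ with eigenvalue $2$. Hence $A'=A_+$ as well.

\emph{Step 2: $N$ has circulant blocks.} The matrix $N$ commutes with $A_+$. The eight numbers in \eqref{eq:spectrum} are distinct, so both $\operatorname{diag}(Z_1,Z_1)$ and the matrix exchanging the two halves are polynomials in $A_+$. It follows that
\[
N=\begin{pmatrix}N_1&N_2\\N_2&N_1\end{pmatrix},
\]
where $N_1$ and $N_2$ commute with $Z_1$. The first equation of \eqref{eq:N} becomes
\begin{equation}
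\begin{split}
(N_1+N_2)(N_1+N_2)^T&=7J+2I-Z_3,\\
(N_1-N_2)(N_1-N_2)^T&=5I-Z_1-Z_2.
\end{split}
\label{eq:gram}
\end{equation}

The commutant of $Z_1$ has dimension $13$, and consists of the matrices with entries $f(x-y)+g(x+y)$. The pair $(x-y,x+y)$ ranges over all of $(\Z/7)^2$. If neither $f$ nor $g$ were constant, such a real matrix would have at least three distinct entries. So each of $N_1$ and $N_2$ depends only on $x-y$ or only on $x+y$.

By \eqref{eq:gram}, $N_1N_2^T+N_2N_1^T=2I+4Z_1+4Z_2+3Z_3$. This does not depend only on $x+y$, so $N_1$ and $N_2$ are of the same kind. After negating the labels of $\Delta'$ if necessary, both are circulant.

\emph{Step 3: there is one solution.} The row sums of $N_1$ and $N_2$ add up to $7$, and by \eqref{eq:gram} they differ by $1$. After exchanging the halves of $\Delta'$ if necessary, $N_1$ and $N_3=J-N_2$ are each a sum of three distinct powers of $P$. Equations \eqref{eq:gram} become
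\begin{equation}
\begin{split}
(N_1-N_3)(N_1-N_3)^T&=2I-Z_3,\\
(N_1+N_3)(N_1+N_3)^T&=10I+4Z_1+4Z_2+5Z_3.
\end{split}
\label{eq:gram2}
\end{equation}
The first equation says that $N_1-N_3=P^p-P^q$ with $p-q=\pm3$. By translating the labels of $\Delta'$, and negating the labels of both graphs if necessary, we may take $p=2$ and $q=-2$. Then $N_1+N_3=Z_2+2P^r+2P^s$ for distinct $r,s\in\{0,\pm1,\pm3\}$. The second equation of \eqref{eq:gram2} reduces to
\[
Z_2(Z_r+Z_s)+2Z_{r-s}=2(Z_1+Z_2+Z_3).
\]
We have $Z_2Z_0=2Z_2$, $Z_2Z_1=Z_1+Z_3$ and $Z_2Z_3=Z_1+Z_2$. Reducing modulo $2$ shows that $s=-r$. For $r=\pm3$ the left side is $4Z_1+2Z_2$, so $r=\pm1$. Therefore
\[
N_1=P^{-1}+P+P^2,\qquad N_2=I+P^2+P^3+P^4 .
\]
All our relabellings preserve $A$ and $A'$. So $A$, $A'$ and $N$ are determined, and with them $\Gamma$.
\end{proof}

\begin{theorem}
\label{thm:classification}
Up to equivalence, there are exactly three extremal Hermitian self-dual linear codes over $GF(4)$ whose length is divisible by $6$: the hexacode, $S_{18}$ and $Q_{30}$.
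\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lengths}, the length is $6$, $18$ or $30$. Uniqueness in the first two cases is known \cite{MOSW,Huffman,HLMT}, and the third case is Theorem~\ref{thm:unique}.
\end{proof}

\subsection{Consequences for $[[n,1]]$ $M_3$-codes}

An $[[n,1]]$ $M_3$-code is a stabilizer code defined by a self-orthogonal linear $[n,(n-1)/2]$ code over $GF(4)$ \cite{Rall,KP}. The $5$-qubit code is the first member of the family with parameters $[[6m-1,1,2m+1]]$.

\begin{corollary}
\label{cor:quantum}
A non-degenerate $[[6m-1,1,2m+1]]$ $M_3$-code exists if and only if $m\in\{1,3,5\}$. For $m=5$ it is unique up to equivalence, and is the $29$-qubit quadratic residue code.
\end{corollary}

\begin{proof}
As in \cite[Section~5.1]{KP}, append to each word of the normalizer a coordinate recording its logical operator. This gives a self-dual code of length $6m$. The stabilizers have even weight, so by non-degeneracy the non-trivial ones have weight at least $2m+2$. The other words gain one non-zero entry. The extended code is therefore extremal, and the original code is obtained by shortening it. Conversely, shortening an extremal code gives an $M_3$-code with the stated parameters. The result follows from Theorem~\ref{thm:classification} and the transitivity of the automorphism group of $Q_{30}$.
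\end{proof}

The distillation thresholds of all $17$-qubit $M_3$-codes were computed in \cite{KP}, and that of the $29$-qubit quadratic residue code in \cite{ZJS}. None exceeds the threshold of the $5$-qubit code. By Corollary~\ref{cor:quantum}, those computations cover every other non-degenerate member of this family.

\section{Discussion}
\label{sec:discussion}

Kalra and Prakash \cite{KP} asked whether there are quantum constraints on classical codes beyond the two inequalities they found. The constraints used here are of a different kind. The projector onto an $M_3$-state has rank one and is integral away from $2$ and $3$, so its entries factor into Eisenstein integers. The stabilizer equations then impose congruences and exact linear relations on these factors. At length $30$, this information determines the code.

The method needs the amplitudes of low weight to have known, small norms. When the length is not divisible by $6$, extremality fixes fewer of these norms, and we have not classified the extremal codes of those lengths. The method also relies on linearity over $GF(4)$, which is what confines $\psi$ to weights divisible by $3$. It therefore says nothing about the uniqueness of the $[[30,0,12]]$ code among all stabilizer codes, or about the existence of a $[[24,0,10]]$ code. Finally, Corollary~\ref{cor:quantum} concerns one family of codes of very large distance. Whether some other code distills $\ket T$ with a better threshold than the $5$-qubit code remains open.

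\end{document}
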